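\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\operatorname{Gap}}

\title{\textbf{Near-Optimal Complexity of Constrained Monotone\\
$(L_0,L_1)$-Lipschitz Variational Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inequalities (VIs) with $(L_0,L_1)$-Lipschitz operators model
equilibrium problems whose local Lipschitz constant grows with the size of the
operator. Let $D$ bound the initial distance to a solution $x^*$, and put
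$R=L_1D$ and $L_*=L_0+L_1\|F(x^*)\|$. For constrained monotone VIs, Greenberg
and Loizou proved that Extragradient reaches restricted gap $\eps$ with
$O((1+Re^R)L_*D^2/\eps)$ operator evaluations. They left open whether the
exponential factor can be removed. Under the same assumptions on the operator,
we give a deterministic method that replaces $1+Re^R$ by
$e^R\log(2+R)/(1+R)^{3/2}$. We also prove that every randomized method needs the
factor $e^R/(1+R)^{3/2}$, even on a known polytope and even when $F(x^*)=0$.
This determines the complexity for small $\eps$ up to a factor $\log(2+R)$ and
answers the question negatively. For $\alpha$-symmetric operators with
$\alpha<1$, the same construction shows that Extragradient is optimal up to a
constant depending only on $\alpha$.
\end{abstract}

\section{Introduction}

Constrained minimization, convex-concave saddle-point problems and monotone
games can all be written as the variational inequality (VI)
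\begin{equation}\label{eq:vi}
\text{find } x^*\in U \text{ such that } \ip{F(x^*)}{x-x^*}\ge0
\quad\text{for all } x\in U .
\end{equation}
Here $U\subset\R^d$ is a closed convex set and $F:U\to\R^d$ is continuous. We
assume that a solution exists.

\paragraph{Problem classes and algorithms.}
We work under the two assumptions of Greenberg and Loizou~\cite{GL}.

\begin{assumption}\label{as:mono}
$F$ is monotone: $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in U$.
\end{assumption}

\begin{assumption}\label{as:lip}
$F$ is $\alpha$-symmetric $(L_0,L_1)$-Lipschitz, where $\alpha\in(0,1]$:
\[
\|F(x)-F(y)\|\le\Big(L_0+L_1\max_{z\in[x,y]}\|F(z)\|^\alpha\Big)\|x-y\|
\quad\text{for all } x,y\in U .
\]
\end{assumption}

Fix a starting point $x_0\in U$ and a solution $x^*$ with $\|x_0-x^*\|\le D$
and $\|F(x^*)\|\le G$. We write
\[
L_*=L_0+L_1G^\alpha,\qquad R=L_1D,
\]
and assume $L_1,D,L_*>0$. Accuracy is measured by the restricted
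gap~\cite{Nes07}
\[
\Gap(x)=\max_{u\in B}\ip{F(u)}{x-u},\qquad B=\{u\in U:\|u-x^*\|\le3D\}.
\]
The standard algorithm is Extragradient~\cite{Kor}, in which $P_U$ is the
projection onto $U$:
\begin{equation}\label{eq:eg}
\hat x_k=P_U(x_k-\gamma_kF(x_k)),\qquad
x_{k+1}=P_U(x_k-\gamma_kF(\hat x_k)). \tag{EG}
\end{equation}
Its output is the average
$\bar x_K=\sum_{k<K}\gamma_k\hat x_k/\sum_{k<K}\gamma_k$.

Assumption~\ref{as:lip} originates in minimization~\cite{Zha,Che}. Vankov et
al.~\cite{Van} brought it to VIs under a sharpness condition, and Choudhury and
Loizou~\cite{CL} treated monotone problems on $U=\R^d$. For $U=\R^d$ and
$\alpha=1$, Rudomanov et al.~\cite{Rud} recently showed that the complexity is
$L_0D^2/\eps+R^{6/5}$ up to logarithms of $R$. They also showed that, with
constraints, no bound in terms of $L_0$, $L_1$ and the diameter alone is
possible, so a parameter such as $G$ is needed.

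To our knowledge, the best constrained guarantees are Theorems 3.1 and 3.2
of~\cite{GL}, for \ref{eq:eg} and for Past Extragradient (PEG)~\cite{Pop}. Both
are exponential in $R$ when $\alpha=1$, and removing that dependence is posed
there as future work. We determine how far these guarantees can be improved.

\subsection{Main Contributions}

\begin{table}[t]
\centering\small
\caption{Operator evaluations needed for restricted gap $\eps$ when $\alpha=1$
and $\eps$ is small. Here $\kappa=L_*D^2/\eps$.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcl}
\toprule
\textbf{Work}&\textbf{Method}&\textbf{Constrained}&\textbf{Evaluations}\\
\midrule
\cite{Rud}&ABSEIL&no&$O(\kappa+R^{6/5})$\\
\cite{GL}&PEG&yes&$O\big((1+Re^{\sqrt2R})\,\kappa\big)$\\
\cite{GL}&EG&yes&$O\big((1+Re^{R})\,\kappa\big)$\\
Theorem~\ref{thm:upper}&Algorithm~\ref{alg:main}&yes&
$O\big(e^R(1+R)^{-3/2}\log(2+R)\,\kappa\big)$\\
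Theorem~\ref{thm:lower}&any randomized method&yes&
$\Omega\big(e^R(1+R)^{-3/2}\,\kappa\big)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} compares our bounds with the earlier ones.

\textbf{A faster method under the same assumptions:}
For $\alpha=1$ we improve the bound of~\cite{GL} by a factor of order
$R^{5/2}/\log R$ (Theorem~\ref{thm:upper}). The method takes steps that are
longer, by a factor of order $R/\log R$, than the inverse of the worst-case
local Lipschitz constant.

\textbf{A lower bound for all methods:}
Theorem~\ref{thm:lower} matches this bound up to $\log(2+R)$, so both the
exponential $e^R$ and the power $R^{-3/2}$ are exact. For $\alpha<1$ it matches
the bound of~\cite{GL} up to a constant (Corollary~\ref{cor:complexity}).

\textbf{The source of the exponential:}
If the assumptions also hold on a full ball of radius $1/L_1$ around $x^*$,
then \ref{eq:eg} has polynomial complexity (Proposition~\ref{prop:extend}).

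\section{Setting and Stepsizes}\label{sec:setting}

In this section $\alpha=1$. We begin with two known facts. The first is
Gr\"onwall's inequality on the segment $[x,y]$.

\begin{proposition}[{\cite[Lemma 2.5]{Rud}}]\label{prop:gronwall}
Under Assumption~\ref{as:lip}, for all $x,y\in U$,
\[
L_0+L_1\|F(x)\|\le(L_0+L_1\|F(y)\|)\,e^{L_1\|x-y\|}.
\]
\end{proposition}

\begin{proposition}[{\cite[Appendix E]{GL}}, with $\nu=1/2$]\label{prop:eg}
Under Assumption~\ref{as:lip}, the iterates of \ref{eq:eg} with
$\gamma_k=1/(2L_0+2L_1\|F(x_k)\|)$ satisfy, for all $u\in U$,
\[
2\gamma_k\ip{F(\hat x_k)}{\hat x_k-u}\le
\|x_k-u\|^2-\|x_{k+1}-u\|^2-(1-e/4)\|x_k-\hat x_k\|^2 .
\]
\end{proposition}

When $\alpha=1$, we always run \ref{eq:eg} with these stepsizes.

\paragraph{Normalization.}
Replace $U$ by $L_1U$, $F$ by $x\mapsto(L_1/L_*)F(x/L_1)$, and $\eps$ by
$\eps L_1^2/L_*$. This preserves $R$ and $L_*D^2/\eps$, and gives $L_1=L_*=1$
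and $D=R$. For the analysis we also translate $x^*$ to the origin. These
conventions apply in the rest of this section and in
Appendices~\ref{app:lemmas} and~\ref{app:upper}.

Let $U_\rho=\{x\in U:\|x\|\le\rho\}$. By Proposition~\ref{prop:gronwall},
\begin{equation}\label{eq:growth}
L_0+\|F\|\le e^\rho \text{ on } U_\rho,
\quad\text{and } F \text{ is } e^\rho\text{-Lipschitz on } U_\rho .
\end{equation}
We also write $\phi(x)=\ip{F(x)}{x}$. Monotonicity and \eqref{eq:vi} give
$\phi\ge0$ on $U$.

\subsection{Comparison with a Contracted Operator}

For $t\in(0,1)$ define $F_t(z)=F(tz)/t$ on $U$. By \eqref{eq:growth}, $F_t$ is
$e^{t\rho}$-Lipschitz on $U_\rho$, so it is much smoother than $F$ may be. A
method cannot evaluate $F_t$, because $x^*$ is unknown. However, monotonicity
forces $F$ to follow $F_t$ up to an error proportional to $\phi$, and $\phi$
also measures the progress that a step makes toward $x^*$. The next lemma is
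the form of this comparison that we need.

\begin{lemma}\label{lem:three}
Let $t,\theta\in(0,1)$ and $w_-,w,w_+\in U_\rho$. Put $b_-=w_--w$, $b=w-w_+$,
$y_-=w_--\theta b_-$ and $y=w-\theta b$. Then
\[
\ip{F(y)-F(y_-)}{b}\le\frac{1-t}{t\theta}\big(\phi(y)+\phi(y_-)\big)
+\tfrac32e^{t\rho}\big(\|b\|^2+\|b_-\|^2\big).
\]
\end{lemma}

\subsection{Stepsize Selection}

Let $R\ge10^5$, $\rho\in[R/2,R]$ and $x_0\in U_\rho$. Set
\begin{equation}\label{eq:params}
\theta=\frac{20\log R}{R}\le\frac1{256},\qquad L=e^{\rho+2},\qquad
\bar\gamma=\frac1{256\,\theta L}.
\end{equation}
Starting from $w_0=x_0$, we use the iteration
\begin{equation}\label{eq:iter}
\begin{aligned}
w_{k+1}&=P_U(x_k-\gamma_kF(w_k)),\\
y_k&=(1-\theta)w_k+\theta w_{k+1},\\
x_{k+1}&=\tfrac12(x_k+w_{k+1})-\tfrac12\gamma_k\big(F(y_k)-F(w_k)\big).
\end{aligned}
\end{equation}
It evaluates $F$ only at the feasible points $w_k$ and $y_k$. Without its last
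term it is Malitsky's golden ratio algorithm~\cite{Mal} with averaging
parameter $2$, studied in~\cite{ABM}. The last term is a correction of Tseng's
type~\cite{Tse}. We take it only a fraction $\theta$ of the way along the step,
which keeps it small although $\bar\gamma L$ is large.

The stepsizes are chosen as follows. Let $\gamma_0=1/L$. For $k\ge1$, try
$\gamma_k=\min\{\bar\gamma,\frac54\gamma_{k-1}\}$. If this gives
$\|x_k-w_{k+1}\|>1$, reduce $\gamma_k$ to a positive value for which
$\|x_k-w_{k+1}\|=1$. A reduction needs no evaluation of $F$.

\begin{lemma}\label{lem:descent}
The stepsizes are well defined, all $w_k$ and $y_k$ lie in $U_{\rho+2}$, and
$\gamma_k=\bar\gamma$ for all but $O(R^2\log R)$ indices $k$. Moreover, for all
$K\ge1$ and $u\in U$,
\begin{equation}\label{eq:descent}
\begin{aligned}
\sum_{k<K}\gamma_k\ip{F(y_k)}{y_k-u}\le{}&\|x_0-u\|^2-\|x_K-u\|^2+1\\
&+\frac12\sum_{k<K}\gamma_k\phi(y_k)-\frac1{16}\sum_{k<K}\|x_k-w_{k+1}\|^2 .
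\end{aligned}
\end{equation}
\end{lemma}

If $x_K$ is close to $x_0$, then \eqref{eq:descent} gives a small gap. If it is
far, the midpoint of $x_0$ and $x_K$ is closer to $x^*$, where $F$ is smoother.
This suggests the following restart scheme.

\begin{algorithm}\label{alg:main}
Let $I=\lceil2\log R\rceil$ if $R\ge10^5$, and $I=0$ otherwise.
\begin{enumerate}
\item For $i=0,\dots,I-1$, run \eqref{eq:iter} from $x_0$ with $\rho=R-i$ until
the first $K$ with $\sum_{k<K}\gamma_k\ge32R^{3/2}/\eps$. If
$\|x_K-x_0\|\le3\sqrt R$, return $\sum_{k<K}\gamma_ky_k/\sum_{k<K}\gamma_k$.
Otherwise replace $x_0$ by $P_U\big(\frac12(x_0+x_K)\big)$.
\item Run $\lceil16R^2e^{R-I}/\eps\rceil$ iterations of \ref{eq:eg} from $x_0$
and return their average.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}

We now return to the original units. The proofs are in the supplementary
material.

\subsection{Upper Bound for Monotone VIs}

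\begin{theorem}\label{thm:upper}
Let $F$ be monotone and $1$-symmetric $(L_0,L_1)$-Lipschitz on $U$. For every
$\eps>0$, Algorithm~\ref{alg:main}, applied to the normalized problem, returns
$\bar x\in B$ with $\Gap(\bar x)\le\eps$ after
\[
O\left(\frac{e^R\log(2+R)}{(1+R)^{3/2}}\cdot\frac{L_*D^2}{\eps}
+(1+R)^2\log^2(2+R)\right)
\]
evaluations of $F$. The implied constant is absolute.
\end{theorem}

The second term can be dropped when $\eps\le L_*D^2$. The gain over~\cite{GL}
has three parts. A factor $R$ comes simply from
Proposition~\ref{prop:gronwall} and applies to \ref{eq:eg} as well. The
restarts give a factor $\sqrt R$, and the long steps give a factor $R/\log R$.

Unlike \ref{eq:eg}, the method needs the bounds $D$ and $G$. We have not
optimized the constants, including the threshold $10^5$, and we make no claim
about practical performance.

\subsection{Lower Bound for Monotone VIs}

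A \emph{method} knows $U$, $x_0$ and all parameters. It evaluates $F$ at
adaptively chosen points of $U$, may use randomness, and returns a point of
$U$. Let $N(\eps)$ be the least $N$ for which some method using at most $N$
evaluations achieves $\Gap\le\eps$ with probability at least $2/3$ on every
problem with parameters $(\alpha,L_0,L_1,G,D)$, in every dimension. Put
\[
\Lambda=\begin{cases}1+R,&\alpha=1,\\ 1,&\alpha<1,\end{cases}
\qquad
\mathcal L=\begin{cases}L_*e^R(1+R)^{-3/2},&\alpha=1,\\
L_*+(L_1D^\alpha)^{1/(1-\alpha)},&\alpha<1.\end{cases}
\]

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$ and $0<\eps\le10^{-4}L_*D^2/\Lambda^{3/2}$. Then
\[
N(\eps)\ge c_\alpha\,\mathcal LD^2/\eps,
\]
where $c_\alpha>0$ depends only on $\alpha$. The hard problems share one
polytope $U$, which can be taken to have nonempty interior when $\alpha=1$.
\end{theorem}

The theorem allows $G=0$. Thus the exponential gap between constrained and
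unconstrained problems does not come from a large value of $\|F(x^*)\|$.
Combining the upper and lower bounds gives the following.

\begin{corollary}\label{cor:complexity}
Let $\eps$ be as in Theorem~\ref{thm:lower}. If $\alpha=1$, there are absolute
constants $c,C>0$ with
\[
c\,\frac{e^R}{(1+R)^{3/2}}\frac{L_*D^2}{\eps}\le N(\eps)\le
C\log(2+R)\,\frac{e^R}{(1+R)^{3/2}}\frac{L_*D^2}{\eps}.
\]
If $\alpha<1$, then $N(\eps)=\Theta_\alpha(\mathcal LD^2/\eps)$, and
\ref{eq:eg} with the stepsizes of~\cite{GL} attains this order.
\end{corollary}

\subsection{Operators That Extend Beyond the Feasible Set}

Assumptions~\ref{as:mono} and~\ref{as:lip} concern only points of $U$. The
lower bound depends on this.

\begin{proposition}\label{prop:extend}
Suppose $F$ extends to a monotone $1$-symmetric $(L_0,L_1)$-Lipschitz operator
on a convex set that contains $U$ and the closed ball of radius $1/L_1$ around
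$x^*$. Then \ref{eq:eg} satisfies
\[
\Gap(\bar x_K)\le\frac{384(1+R)L_*D^2}{K}\qquad\text{for all } K\ge4R^2 .
\]
\end{proposition}

So the question of~\cite{GL} has a positive answer for operators that satisfy
the assumptions on all of $\R^d$, and a negative answer in general.

\section{Conclusion}

For constrained monotone $1$-symmetric $(L_0,L_1)$-Lipschitz VIs, the
coefficient of $L_*D^2/\eps$ in the oracle complexity is $e^R/(1+R)^{3/2}$, up
to a factor $\log(2+R)$. For $\alpha<1$ the complexity is determined up to a
constant. We have not closed the logarithmic gap, and we do not know whether
the bound of Theorem~\ref{thm:upper} can be reached without knowing $D$ and
$G$. Our hard problems have very large dimension, and the complexity in a fixed
dimension is a separate question.

\appendix
\part*{Supplementary Material}

\section{Further Related Work}

\textbf{Generalized Lipschitz VIs.}
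For root finding, Tyurin et al.~\cite{Tyu} obtained an additive term $R^{4/3}$
independently of~\cite{Rud}, and Yoon et al.~\cite{Yoo} analyzed Polyak-type
stepsizes. Chu et al.~\cite{Chu} gave parameter-free stepsizes for constrained
quasi-sharp problems. The test point in our proof of
Proposition~\ref{prop:extend} is the one used in \cite[Lemma 3.1]{Rud}.

\textbf{Techniques.}
Querying a contracted copy of the feasible set to reduce the effective
Lipschitz constant is a familiar device in accelerated convex
minimization~\cite{DN}. The trade-off between long steps and accumulated oracle
error appears in~\cite{DGN}. Here there is no objective function, and
Lemma~\ref{lem:three} takes its place.

Our lower bound follows the chain method of~\cite{NY}, with thresholds against
randomized methods as in~\cite{WS,Car}. The chain is a nonlinear version of the
``identity minus shift'' operator used for fixed-point problems~\cite{PR}, and
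it has the form of an upwind scheme for a scalar conservation law. We prove its
monotonicity only on decreasing sequences. For this reason we hide it in a
polytope of flows on a tree, in place of the usual random rotation.

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:three}}

Let $\eta=(1-t)/t$. For $v,z\in U$ we have $tz\in U$, and monotonicity gives
\[
0\le\ip{F(v)-F(tz)}{v-tz}
=t\ip{F(v)-F_t(z)}{v-z}+(1-t)\phi(v)-\eta\,\phi(tz).
\]
Since $\phi(tz)\ge0$, it follows that
\[
\ip{F(v)-F_t(z)}{z-v}\le\eta\,\phi(v).
\]
Apply this with $(v,z)=(y,w)$, $(y_-,w_-)$ and $(y_-,w_+)$. As
$y_--w_+=b+(1-\theta)b_-$, we obtain
\begin{align*}
\ip{F(y)-F_t(w)}{b}&\le(\eta/\theta)\,\phi(y),\\
\ip{F(y_-)-F_t(w_-)}{b_-}&\le(\eta/\theta)\,\phi(y_-),\\
\ip{F_t(w_+)-F(y_-)}{b+(1-\theta)b_-}&\le\eta\,\phi(y_-).
\end{align*}
Adding these with weights $1$, $1-\theta$ and $1$ yields
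\begin{align*}
\ip{F(y)-F(y_-)}{b}\le{}&\frac\eta\theta\big(\phi(y)+\phi(y_-)\big)
+\ip{F_t(w)-F_t(w_+)}{b}\\
&+(1-\theta)\ip{F_t(w_-)-F_t(w_+)}{b_-}.
\end{align*}
The last two terms sum to at most
$e^{t\rho}(\|b\|^2+\|b\|\|b_-\|+\|b_-\|^2)
\le\frac32e^{t\rho}(\|b\|^2+\|b_-\|^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Write $a_k=x_k-w_{k+1}$, $b_k=w_k-w_{k+1}$ and $r_k=\gamma_k(F(y_k)-F(w_k))$.
Then
\begin{equation}\label{eq:identities}
\begin{gathered}
x_{k+1}=x_k-\tfrac12(a_k+r_k),\qquad x_{k+1}-w_{k+1}=\tfrac12(a_k-r_k),\\
b_0=a_0,\qquad b_k=a_k-\tfrac12(a_{k-1}-r_{k-1})\quad(k\ge1).
\end{gathered}
\end{equation}
We prove by induction that
\begin{equation}\label{eq:invariant}
\|x_k\|\le\rho+1,\qquad\|x_k-w_k\|\le\tfrac34 .
\end{equation}
This is true for $k=0$. Suppose it holds for all $k<K$.

\textbf{The first $K$ steps are well defined.}
Let $k<K$. Then $w_k\in U_{\rho+2}$, so $\|F(w_k)\|\le L$. For every $\gamma>0$,
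\[
\|x_k-P_U(x_k-\gamma F(w_k))\|\le\operatorname{dist}(x_k,U)+\gamma L
\le\tfrac34+\gamma L .
\]
By continuity in $\gamma$, a reduction is possible whenever it is required, and
it gives $\gamma_k\ge1/(4L)$. Hence $\|a_k\|\le1$; for $k=0$ this holds because
$x_0\in U$ and $\gamma_0=1/L$. Consequently $w_{k+1},y_k\in U_{\rho+2}$,
$\|b_k\|\le2$, and
\begin{equation}\label{eq:correction}
\|r_k\|\le\bar\gamma L\theta\|b_k\|=\|b_k\|/256 .
\end{equation}
By \eqref{eq:identities}, $\|x_K-w_K\|\le\frac12(1+\frac1{128})\le\frac34$.

\textbf{One step.}
The optimality condition for the projection gives, for $u\in U$,
\begin{equation}\label{eq:projection}
\gamma_k\ip{F(y_k)}{w_{k+1}-u}\le\ip{a_k+r_k}{w_{k+1}-u}.
\end{equation}
Substitute $w_{k+1}=x_k-a_k$ on the right and use \eqref{eq:identities}. Since
$y_k-w_{k+1}=(1-\theta)b_k$, we get
\begin{equation}\label{eq:onestep}
\begin{aligned}
\gamma_k\ip{F(y_k)}{y_k-u}\le{}&\|x_k-u\|^2-\|x_{k+1}-u\|^2
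-\|a_k\|^2+\tfrac14\|a_k-r_k\|^2\\
&+(1-\theta)\gamma_k\ip{F(y_k)}{b_k}.
\end{aligned}
\end{equation}
For $k=0$ the last term is at most $\gamma_0L\|a_0\|\le1$. For $k\ge1$, apply
\eqref{eq:projection} at index $k-1$ with $u=w_{k+1}$. With
\eqref{eq:identities} this gives
\[
\gamma_{k-1}\ip{F(y_{k-1})}{b_k}\le\ip{a_{k-1}+r_{k-1}}{b_k}
=\tfrac12\|a_k+r_{k-1}\|^2-\tfrac12\|a_k-a_{k-1}\|^2 .
\]
Next apply Lemma~\ref{lem:three} to $w_{k-1},w_k,w_{k+1}\in U_{\rho+2}$ with
$t=1-2R^{-1}\log R\ge\frac12$. Here $(1-t)/(t\theta)\le\frac15$. Also
$e^{t(\rho+2)}\le L/R\le\theta L$, because $\rho\ge R/2$. Using
$\gamma_k\le\min\{\bar\gamma,\frac54\gamma_{k-1}\}$, we find
\begin{align*}
\gamma_k\ip{F(y_k)}{b_k}\le{}&\tfrac58\|a_k+r_{k-1}\|^2
+\tfrac15\gamma_k\phi(y_k)+\tfrac14\gamma_{k-1}\phi(y_{k-1})\\
&+\tfrac3{512}\big(\|b_k\|^2+\|b_{k-1}\|^2\big).
\end{align*}
The right side is nonnegative, so it also bounds the last term of
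\eqref{eq:onestep}.

\textbf{Summation.}
Let $S_a=(\sum_{k<K}\|a_k\|^2)^{1/2}$, and define $S_b$ and $S_r$ likewise. By
\eqref{eq:identities} and \eqref{eq:correction},
$S_b\le\frac32S_a+\frac12S_r$ and $S_r\le S_b/256$. Thus $S_b\le2S_a$ and
$S_r\le S_a/128$. Sum \eqref{eq:onestep} over $k<K$. The terms in
$a_k,b_k,r_k$ total at most
\[
-S_a^2+\tfrac78(S_a+S_r)^2+\tfrac3{256}S_b^2
\le\Big(-1+\tfrac78\big(\tfrac{129}{128}\big)^2+\tfrac3{64}\Big)S_a^2
\le-\tfrac1{16}S_a^2 .
\]
Each $\gamma_k\phi(y_k)$ has coefficient at most $\frac15+\frac14<\frac12$.
This proves \eqref{eq:descent}. Taking $u=0$ there gives
\begin{equation}\label{eq:fejer}
\|x_K\|^2+\frac12\sum_{k<K}\gamma_k\phi(y_k)+\frac1{16}S_a^2\le\|x_0\|^2+1 .
\end{equation}
In particular $\|x_K\|\le\rho+1$, which completes the proof of
\eqref{eq:invariant}.

\textbf{Short steps.}
Every reduction has $\|a_k\|=1$, so by \eqref{eq:fejer} there are at most
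$16(R^2+1)$ reductions. At the start and after each reduction the stepsize is
at least $1/(4L)$. It then grows by a factor $5/4$ per iteration until it
reaches $\bar\gamma\le R/L$ or is reduced again. Hence only $O(R^2\log R)$
indices have $\gamma_k<\bar\gamma$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

We first record what Proposition~\ref{prop:eg} gives for \ref{eq:eg} started in
$U_\rho$ with $\rho\le R$. Taking $u=0$ shows that $x_k\in U_\rho$,
$\|x_k-\hat x_k\|\le2\rho$ and $\sum_k\gamma_k\phi(\hat x_k)\le\rho^2/2$. Thus
$\bar x_K\in B$, and $\gamma_k\ge e^{-\rho}/2$ by \eqref{eq:growth}. For
$u\in B$ we have $\|x_0-u\|\le4R$, so summation and monotonicity give
\begin{equation}\label{eq:eggap}
\Gap(\bar x_K)\le\frac{8R^2}{\sum_{k<K}\gamma_k}\le\frac{16R^2e^\rho}{K}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $R<10^5$, the claim follows from \eqref{eq:eggap}. Let $R\ge10^5$, so that
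$I\le R/2$. Consider a stage of Step 1 that starts from $x_0\in U_\rho$, as the
first stage does.

\textbf{Case 1: $\|x_K-x_0\|\le3\sqrt R$.}
For every $u$,
$\|x_0-u\|^2-\|x_K-u\|^2\le2\|x_K-x_0\|\,\|x_0-u\|$. Use \eqref{eq:fejer} to
bound the sum of the $\gamma_k\phi(y_k)$ in \eqref{eq:descent}. With
monotonicity, this gives for $u\in B$
\[
\sum_{k<K}\gamma_k\ip{F(u)}{y_k-u}
\le6\sqrt R\,\big(\|x_0-u\|+\|x_0\|\big)+2\le32R^{3/2}.
\]
So the returned average has gap at most $\eps$. It lies in
$U_{\rho+2}\subset B$.

\textbf{Case 2: $\|x_K-x_0\|>3\sqrt R$.}
The parallelogram identity and \eqref{eq:fejer} give
\[
\big\|\tfrac12(x_0+x_K)\big\|^2
=\tfrac12\|x_0\|^2+\tfrac12\|x_K\|^2-\tfrac14\|x_K-x_0\|^2
\le\rho^2+\tfrac12-\tfrac94R\le(\rho-1)^2 .
\]
Projection onto $U$ does not increase the norm, since $0\in U$. So the next
starting point lies in $U_{\rho-1}$, as required. If Step 2 is reached, it
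starts in $U_{R-I}$, and its output has gap at most $\eps$ by \eqref{eq:eggap}.

\textbf{Cost.}
By Lemma~\ref{lem:descent} and \eqref{eq:params}, the number of iterations in
stage $i$ is at most
\[
\frac{32R^{3/2}}{\eps\bar\gamma}+O(R^2\log R)
=O\Big(\frac{e^{R-i}\sqrt R\log R}{\eps}+R^2\log R\Big).
\]
Step 2 has at most $16e^R/\eps+1$ iterations. Each iteration uses two
evaluations, so the total is $O(e^R\sqrt R\log R/\eps+R^2\log^2R)$. In the
original units, $R^2/\eps$ becomes $L_*D^2/\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:extend}}

Let $x\in U$ with $F(x)\ne0$, and put $v=F(x)/\|F(x)\|$. The extension is
defined at $v$, and $\|F(v)\|\le e$ by Proposition~\ref{prop:gronwall}. From
$\ip{F(x)-F(v)}{x-v}\ge0$ we get
\[
\|F(x)\|\le\phi(x)+e(\|x\|+1),
\]
which also holds when $F(x)=0$. The iterates satisfy $\|x_k\|\le R$ and
$\|x_k-\hat x_k\|\le\gamma_k\|F(x_k)\|\le\frac12$. By
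Proposition~\ref{prop:gronwall} and $L_0\le1$,
\[
\tfrac12=\gamma_k(L_0+\|F(x_k)\|)\le2\gamma_k(L_0+\|F(\hat x_k)\|)
\le2\gamma_k\big(\phi(\hat x_k)+6(1+R)\big).
\]
Summing gives $K/4\le R^2/2+6(1+R)\sum_{k<K}\gamma_k$. For $K\ge4R^2$ we
conclude that $\sum_{k<K}\gamma_k\ge K/(48(1+R))$. Now apply the first
inequality of \eqref{eq:eggap}. \qed

\section{Proof of the Lower Bound}\label{app:lower}

This appendix uses the original units, with $x_0=0$. The operator depends on a
hidden leaf of a tree and has three parts. The first reveals the path to the
leaf one node at a time. The second places the solution far from the start. The
third makes $\|F\|$ large enough for Assumption~\ref{as:lip} to hold.

\subsection{The Hard Problems}

\textbf{Parameters.} Set
\[
\beta=1-\frac1{2\Lambda},\qquad s=\frac D{\sqrt{2\Lambda}},\qquad
W=D\sqrt\beta,\qquad w_0=\frac W{8\Lambda}.
\]
Then $s^2+W^2=D^2$ and $s\le D/\sqrt2\le W$. Let
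$\omega(w)=\min\{1,(w/w_0-1)_+\}$. Define nonincreasing functions $\chi$ and
$\ell$ on $[0,W]$ by
\[
\chi(W)=G,\qquad\chi'=-\beta\omega\ell,\qquad\ell=L_0+L_1\chi^\alpha\ge L_* .
\]
This separable equation has a solution on all of $[0,W]$, because $L_*>0$ and
$\alpha\le1$. Let $\bar L=L_*e^{R-1}$ if $\alpha=1$, and $\bar L=\ell(W/2)$ if
$\alpha<1$. In both cases $\bar L\ge L_*/e$. We claim that
\begin{equation}\label{eq:profile}
\ell(w)\ge\bar Le^{-\Lambda w/W}\ \text{ on } [0,W/2],
\qquad\bar L\Lambda^{-3/2}\ge c'_\alpha\mathcal L,
\end{equation}
where $c'_\alpha>0$ depends only on $\alpha$.

If $\alpha=1$, the second claim holds with $c'_1=1/e$. For the first, note that
$\ell(w)\ge L_*\exp(\beta L_1(W-2w_0-w))$, that $\beta L_1\le\Lambda/W$, and
that
\[
\beta L_1(W-2w_0)=R\beta^{3/2}\Big(1-\frac1{4\Lambda}\Big)
\ge R\Big(1-\frac1\Lambda\Big)\ge R-1 .
\]
If $\alpha<1$, the first claim holds because $\ell$ is nonincreasing. On
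$[W/2,W)$ we have $-(\chi^{1-\alpha})'\ge(1-\alpha)L_1/2$. Hence
$\bar L\ge\max\{L_*,\,L_1((1-\alpha)L_1W/4)^{\alpha/(1-\alpha)}\}$, which gives
the second claim.

For $p\ge0$ define
\[
H(p)=\frac{\bar L}{10}\int_0^{\min\{p,s/2\}}e^{-\Lambda v/s}\,dv,\qquad
g(p)=\int_0^p\min\{1,(2v/s-1)_+\}\,dv .
\]
The function $H$ is nondecreasing and concave. The function $g$ is convex,
vanishes on $[0,s/2]$, and has $0\le g'\le1$ and $g'(s)=1$. Set
\[
h_0=H(s/2)\ge\frac{\bar Ls}{30\Lambda},\qquad
n=\Big\lfloor\frac{h_0D}{18\eps}\Big\rfloor,\qquad
\delta=\frac{h_0}{9n},\qquad\tau_k=4^{k-n-1}h_0 .
\]
The hypothesis on $\eps$ gives
$h_0D/(18\eps)\ge\bar LD^2/(764\Lambda^{3/2}\eps)\ge4$. Therefore $n\ge4$ and
\begin{equation}\label{eq:delta}
n\ge\frac{\bar LD^2}{1528\,\Lambda^{3/2}\eps},\qquad
\frac{2\eps}D\le\delta\le\frac{4\eps}D,\qquad
\frac{8\delta}s\le\frac{L_*}{4\Lambda}.
\end{equation}
Finally, choose $\zeta\in(0,s/(8\Lambda)]$ with $H(\zeta)\le\tau_1$, and an
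integer $q\ge10nW/\zeta$.

\textbf{The feasible set.}
A \emph{leaf} is a word $\sigma\in\{1,\dots,q\}^n$, and $\sigma|k$ is its
prefix of length $k$. Take an orthonormal basis consisting of a vector
$\mathbf e_v$ for each word $v$ of length $1,\dots,n$, a vector
$\mathbf f_\sigma$ for each leaf, and one more vector $\mathbf n$. Let
$m_k=2(n-1)$ for $k<n$ and $m_n=2$. Then
$\pi_\sigma=\sum_{k=1}^nm_k^{-1/2}\mathbf e_{\sigma|k}$ is a unit vector. Define
\[
U=\operatorname{conv}\{0,\ W\pi_\sigma,\ s\pi_\sigma+W\mathbf f_\sigma:
\sigma\text{ a leaf}\}.
\]

\textbf{The operator.}
Fix a leaf $\sigma$, and let $p_k(x)=\sqrt{m_k}\ip{x}{\mathbf e_{\sigma|k}}$ and
$w(x)=\ip{x}{\mathbf f_\sigma}$. The linear inequalities
\begin{equation}\label{eq:order}
W\ge p_1\ge\dots\ge p_n\ge sw/W,\qquad0\le w\le W
\end{equation}
hold at each point that generates $U$, and hence on $U$. For $1\le k\le n$ put
\[
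h_k=H(p_k),\qquad\psi_k(h)=\min\{h,\tfrac43(h-\tau_k)_+\},\qquad
\Phi_k=\min\{0,\ \mu_kh_k-\psi_k(h_{k-1})\},
\]
where $\mu_k=1$ for $k<n$ and $\mu_n=8/9$. Note that $h_0\ge h_1\ge\dots\ge
h_n\ge0$. Also $\psi_k(h)=0$ for $0\le h\le\tau_k$, and $\psi_k(h)=h$ for
$h\ge4\tau_k$. The operator is $F=F^1+F^2+\chi(w)\mathbf n$, where
\[
F^1=\frac1n\sum_{k=1}^n\Phi_k\nabla p_k,\qquad
F^2=\frac\delta W\Big[w\,g'(p_n)\nabla p_n
+\big(g(sw/W)-g(p_n)\big)\mathbf f_\sigma\Big].
\]

\subsection{Verification of the Assumptions}

\begin{lemma}\label{lem:valid}
$F$ satisfies Assumptions~\ref{as:mono} and~\ref{as:lip}. The point
$x^*=s\pi_\sigma+W\mathbf f_\sigma$ solves \eqref{eq:vi}, with $\|x^*\|=D$ and
$\|F(x^*)\|=G$.
\end{lemma}

\begin{proof}
\textbf{The solution.}
If $p_n\ge s/2$, then every $h_k$ equals $h_0\ge4\tau_k$. So $\Phi_k=0$ for
$k<n$ and $\Phi_n=-h_0/9$, that is,
\begin{equation}\label{eq:saturated}
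F^1=-\delta\nabla p_n\quad\text{whenever } p_n\ge s/2 .
\end{equation}
At $x^*$ we have $p_n=s$ and $w=W$, so $F^2=\delta\nabla p_n$. Hence
$F(x^*)=G\mathbf n$, which is orthogonal to $U$.

For the two assumptions, parametrize a segment in $U$ linearly and denote
derivatives along it by dots. All functions involved are Lipschitz, so it is
enough to show that, almost everywhere,
\[
\ip{\dot F}{\dot x}\ge0,\qquad\|\dot F\|\le(L_0+L_1\|F\|^\alpha)\|\dot x\|.
\]
Two Lipschitz functions have equal derivatives almost everywhere on the set
where they agree. We may therefore differentiate whichever branch of a minimum
or maximum is active. Let $c_k$ be the right derivative of $H$ at $p_k$, and
put $c_0=\dot p_0=0$. Then $\dot h_k=c_k\dot p_k$ almost everywhere. Concavity
of $H$ and \eqref{eq:order} give $0=c_0\le c_1\le\dots\le c_n$.

\textbf{Monotonicity.}
Let $j\in\{1,\dots,n\}$ be the largest index with $h_{j-1}>\tau_j$. For $k>j$
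we have $\Phi_k=0$. For $k<j$ we have $h_{k-1}>\tau_j\ge4\tau_k$, so
$\Phi_k=h_k-h_{k-1}$. Thus
\begin{align*}
\sum_{k<j}\dot\Phi_k\dot p_k
&=\sum_{k<j}\big(c_k\dot p_k^2-c_{k-1}\dot p_{k-1}\dot p_k\big)\\
&\ge\frac12\sum_{k<j}\big(c_k\dot p_k^2-c_{k-1}\dot p_{k-1}^2\big)
=\frac12c_{j-1}\dot p_{j-1}^2 .
\end{align*}
If $\dot\Phi_j=0$, this already shows $\ip{\dot F^1}{\dot x}\ge0$. Otherwise
$\dot\Phi_j=\mu_jc_j\dot p_j-\lambda c_{j-1}\dot p_{j-1}$ with
$\lambda\in\{1,\frac43\}$, and
\begin{align*}
n\ip{\dot F^1}{\dot x}
&\ge c_{j-1}\Big(\tfrac12\dot p_{j-1}^2-\tfrac43|\dot p_{j-1}\dot p_j|
+\tfrac89\dot p_j^2\Big)\\
&=\tfrac12c_{j-1}\Big(|\dot p_{j-1}|-\tfrac43|\dot p_j|\Big)^2\ge0 .
\end{align*}
In $F^2$ the mixed terms cancel, leaving
\begin{equation}\label{eq:coupling}
\ip{\dot F^2}{\dot x}=\frac\delta W\Big(w\,g''(p_n)\,\dot p_n^2
+\frac sWg'(sw/W)\,\dot w^2\Big)\ge0 .
\end{equation}
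The third part of $F$ contributes nothing, since $\ip{\mathbf n}{\dot x}=0$.

\textbf{The Lipschitz condition.}
By \eqref{eq:order}, $c_n=0$ if $w\ge W/2$, and
$c_n\le\frac1{10}\bar Le^{-\Lambda w/W}$ otherwise. So $c_n\le\ell(w)/10$ by
\eqref{eq:profile}. Let $\dot x_T$ be the projection of $\dot x$ onto the span
of the $\mathbf e_v$. We have
$|\dot\Phi_k|\le c_n(|\dot p_k|+\frac43|\dot p_{k-1}|)$ and $m_k\le2n$.
Therefore
\[
\|\dot F^1\|\le\frac{\sqrt{2n}}n\cdot\frac73c_n\cdot\sqrt{2n}\,\|\dot x_T\|
=\frac{14}3c_n\|\dot x_T\|\le\beta\ell(w)\|\dot x_T\| .
\]
Also $|\chi'(w)\dot w|\le\beta\ell(w)|\dot w|$. Since $\dot F^1\perp\mathbf n$
and $\|\dot x_T\|^2+\dot w^2\le\|\dot x\|^2$, we obtain
$\|\dot F^1+\chi'(w)\dot w\,\mathbf n\|\le\beta\ell(w)\|\dot x\|$. Next, using
$g''\le2/s$, $s\le W$ and $|\dot p_n|\le\sqrt2\|\dot x\|$,
\[
\|\dot F^2\|\le\frac\delta W\Big[\sqrt2\Big(|\dot w|+\frac{2W}s|\dot p_n|\Big)
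+|\dot w|+|\dot p_n|\Big]\le\frac{8\delta}s\|\dot x\| .
\]
Together with \eqref{eq:delta} and $\ell\ge L_*$, these bounds give
\begin{equation}\label{eq:slack}
\|\dot F\|\le\Big(1-\frac1{4\Lambda}\Big)\ell(w)\|\dot x\| .
\end{equation}
Finally $\|F\|\ge\chi(w)$, so $\ell(w)\le L_0+L_1\|F\|^\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Each evaluation reveals one node.}
Suppose $p_k(x)\le\zeta$. By \eqref{eq:order}, $h_j\le\tau_1$ for all $j\ge k$,
and $w(x)\le w_0$. Hence $\Phi_j=0$ for $j>k$, $F^2=0$ and $\chi(w)=\chi(0)$.
So $F(x)$ equals
\[
F^{[k]}(x)=\frac1n\sum_{j\le k}\Phi_j\nabla p_j+\chi(0)\mathbf n,
\]
and the map $F^{[k]}$ depends on $\sigma$ only through $\sigma|k$.

Consider a method that uses at most $n-1$ evaluations. We may assume it uses
exactly $n-1$. Fix its random seed and draw $\sigma$ uniformly. Run the method
with its $k$th query answered by $F^{[k]}$. Call the queries
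$x^1,\dots,x^{n-1}$ and the output $x^n$. Then $x^k$ depends only on
$\sigma|(k-1)$.

Given this prefix, the $q$ possible values of $p_k(x^k)$ are nonnegative and
sum to at most $W$, as one checks on the points that generate $U$. Hence
$\Pr[p_k(x^k)>\zeta]\le W/(q\zeta)$. With probability at least $9/10$, we
therefore have $p_k(x^k)\le\zeta$ for every $k\le n$. On this event, induction
on $k$ shows that the run coincides with the run on the true operator $F$.

\textbf{The gap is large.}
On the same event, $p_n(x^n)\le W/8$ and $w(x^n)\le W/8$. Let $u=W\pi_\sigma$.
Then $\|u-x^*\|\le\sqrt2D$, so $u\in B$. By \eqref{eq:saturated},
\[
F(u)=-\delta\nabla p_n-\frac\delta Wg(W)\mathbf f_\sigma+\chi(0)\mathbf n .
\]
Since $g(W)\le W$ and $W\ge D/\sqrt2$, \eqref{eq:delta} gives
\[
\Gap(x^n)\ge\ip{F(u)}{x^n-u}\ge\delta\big(W-p_n(x^n)-w(x^n)\big)
\ge\tfrac34\delta W>\tfrac12\delta D\ge\eps .
\]
Averaging over the seed, we find a leaf on which the method fails with
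probability at least $9/10$. By Lemma~\ref{lem:valid} this is an admissible
problem, so $N(\eps)\ge n$. The stated bound follows from \eqref{eq:profile}
and \eqref{eq:delta}. Because $\|u-x^*\|\le\sqrt2\|x_0-x^*\|$, the bound also
holds for both restricted gaps used in~\cite{GL}.

\textbf{Nonempty interior when $\alpha=1$.}
In this case $\chi'$ is Lipschitz, with some constant $M$, and vanishes on
$[0,w_0]$. For small $\xi>0$, replace $U$ by $U'=U+[0,\xi]\mathbf n$. Write
$z=\ip{x}{\mathbf n}$ and add to $F$ the term
\[
F^3=\big[\xi M(w-w_0)_+-z\chi'(w)-\xi'g(sw/W)\big]\mathbf f_\sigma,
\qquad\xi'=\frac{\xi M(W-w_0)}{g(s)} .
\]
This term vanishes at $x^*$ and wherever $w\le w_0$. Thus $F(x^*)=G\mathbf n$
still holds, and $x^*$ is still a solution because $z\ge0$. The argument about
queries is unchanged, and $\ip{F(u)}{x^n-u}$ increases by $\chi(0)z(x^n)\ge0$.

In $\ip{\dot F}{\dot x}$, the new terms $\pm\chi'(w)\dot w\dot z$ cancel. Since
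$|z\chi''(w)|\le\xi M$ for $w>w_0$, the remaining new terms sum to at least
$-\xi'(s/W)g'(sw/W)\dot w^2$. This is absorbed by \eqref{eq:coupling} once
$\xi'\le\delta/W$, so $F$ remains monotone.

The vectors $\dot F^1$, $\chi'(w)\dot w\,\mathbf n$ and
$-\chi'(w)\dot z\,\mathbf f_\sigma$ are mutually orthogonal, and
$\|\dot x_T\|^2+\dot w^2+\dot z^2\le\|\dot x\|^2$. So their sum has norm at
most $\beta\ell(w)\|\dot x\|$. The rest of $\dot F^3$ is $O(\xi)\|\dot x\|$,
which fits within the slack in \eqref{eq:slack} for small $\xi$. Hence
Assumption~\ref{as:lip} still holds.

Finally, take the linear span of $U'$ as the ambient space and project $F$ onto
it. The projection preserves inner products with differences of feasible
points, preserves the component along $\mathbf n$, and does not increase
$\|\dot F\|$. It does not depend on $\sigma$, so it reveals nothing further.
Since $0\in U'$, the polytope $U'$ has nonempty interior in its span. \qed

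\subsection{Proof of Corollary~\ref{cor:complexity}}

The lower bounds are Theorem~\ref{thm:lower}. For $\alpha=1$ the upper bound is
Theorem~\ref{thm:upper}, since $\eps\le L_*D^2$.

Let $\alpha<1$. The proof of \cite[Theorem 3.1]{GL} shows that
$\ip{F(u)}{\bar x_K-u}\le\|x_0-u\|^2/(2\underline\gamma K)$ for all $u\in U$.
By \cite[Section 2.2]{GL},
$1/\underline\gamma=O_\alpha(L_0+L_1M_\alpha^\alpha)$ with
$M_\alpha\le G+O_\alpha(D\mathcal L)$. Since
$L_1D^\alpha\le\mathcal L^{1-\alpha}$, we have
$L_1(D\mathcal L)^\alpha\le\mathcal L$. Hence
$1/\underline\gamma=O_\alpha(\mathcal L)$, and
$\Gap(\bar x_K)=O_\alpha(\mathcal LD^2/K)$. \qed

\end{document}
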